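# When Does a Large Count Guarantee an Accurate Private Answer? Error Exponents of SPARQL Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments with differentially private SPARQL suggest that queries with joins become accurate once their answers are large. We ask for which queries this is a theorem: when can the error be bounded by a sublinear power of the true answer, on every graph that complies with a privacy schema and its multiplicity bounds? We consider connected basic graph patterns with fixed predicates, variable subjects and objects, and no filters. For patterns that themselves respect the bounds, we give two classifications. A COUNT DISTINCT query either has bounded error or admits no sublinear bound. A tree-shaped COUNT query has a rational optimal exponent, computable in polynomial time. For example, counting chains of $m\ge2$ people who alternately share an employer and a city admits a sublinear bound exactly for $m=2,4,6,8,10$. For COUNT queries of arbitrary shape, we prove that it is undecidable whether an exponent below one exists. This holds even when the input schema is a single star with all multiplicity bounds equal to one.

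**Keywords:** Differential Privacy, SPARQL, relative error, undecidability

## 1. Introduction

Readers of published statistics accept that small counts must be blurred, since a small count says much about each person behind it. In exchange, they expect large counts to be reliable. For a count of individuals, differential privacy [2] meets this expectation with noise of constant size. Joins complicate matters, because one individual may take part in any number of the objects being counted.

Buil-Aranda, Lobo and Olmedo [1] developed differential privacy for SPARQL counting queries. Their *privacy schema* assigns every RDF triple to one individual, and *multiplicity bounds* limit what each individual contributes. In their experiments, accuracy generally improved with the size of the answer and deteriorated with the number of joins. Sharper mechanisms are known for relational joins [4–6], but their guarantees depend on sensitivity parameters of the confidential data. They do not say whether a large answer is enough.

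We therefore ask: *for which queries $Q$ is there a private mechanism with error $O((1+Q(G))^\theta)$ on every graph $G$, for some $\theta<1$, and what is the best $\theta$?*

We study connected patterns without filters, whose only constants are their predicates. We first show that the question concerns the number of answers that can depend on one individual. We then obtain three results.

- For COUNT DISTINCT over a pattern that respects the multiplicity bounds, the exponent is $0$ or $1$, according to a reachability condition.
- For COUNT over a tree that respects the bounds, a linear program gives the exponent. Chains of $2,4,6,8,10$ people have exponents $\frac12,\frac56,\frac{11}{12},\frac{23}{24},\frac{69}{70}$, and no other chain of two or more people admits a sublinear bound. Thus adding a join can restore accuracy, and parity stops helping at length twelve.
- For COUNT over arbitrary patterns, no algorithm decides whether the exponent is below one.

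Section 2 fixes the model. Section 3 introduces the error exponent and treats DISTINCT queries. Section 4 deals with trees, Section 5 proves undecidability, and Section 6 evaluates the exponent on chains. We discuss related work in Section 7 and conclude in Section 8.

## 2. Preliminaries

### 2.1. Privacy schemas

We use the model of [1]. A *dp-schema* partitions a finite set of predicates into *stars*. For each predicate, it designates the subject or the object as the *center*. After reversing predicates where necessary, the center is always the subject, and we view a triple $(s,p,o)$ as an arc $s\to o$ labelled $p$.

Each predicate has a *multiplicity bound* $\kappa(p)\ge1$. A finite graph over these predicates is *valid* if no term has more than $\kappa(p)$ outgoing arcs labelled $p$. All graphs below are valid. Incoming arcs are not restricted.

An *individual* $g$ of $G$ is a nonempty set consisting of all triples of $G$ with a given center and with predicates in a given star. Graphs $G,G'$ are *neighbors* if $G\setminus g=G'\setminus g'$ for individuals $g$ of $G$ and $g'$ of $G'$.

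A randomized algorithm $\mathcal A$ is $(\epsilon,\delta)$*-differentially private* if
$$\Pr[\mathcal A(G)\in O]\le e^\epsilon\Pr[\mathcal A(G')\in O]+\delta$$
for all neighbors $G,G'$ and all events $O$. Throughout, $\epsilon>0$ and $0\le\delta<1$ are fixed. If a function changes by at most $C$ between neighbors, adding Laplace noise $\mathrm{Lap}(C/\epsilon)$ to it is $(\epsilon,0)$-differentially private [2].

### 2.2. Supported queries

A *pattern* $B$ is a finite nonempty set of triples $(u,p,v)$, where $u,v$ are variables and $p$ is a predicate, whose underlying graph is connected. Its *centers* are the variables with an outgoing arc. It is *admissible* if it is valid when read as a graph. A pattern that is not admissible can never be matched injectively.

A *solution* over $G$ is a map from variables to terms that sends every triple of $B$ to a triple of $G$. An *endomorphism* is a solution over $B$ itself. The query $\mathrm{COUNT}(B)$ returns the number of solutions. The query $\mathrm{COUNT}^{\mathrm{DISTINCT}\,x}(B)$ returns the number of values that solutions assign to $x$. The letter $Q$ denotes a query of either kind.

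We write $H$ for Shannon entropy and take logarithms in base two. Implied constants may depend on the query, the schema, the bounds and the privacy parameters, but never on the graph.

## 3. The Error Exponent

### 3.1. Definition and realization

The *down sensitivity* of $Q$ is the largest number of answers lost by deleting one individual:
$$\mathrm{DS}_Q(G)=\max_g\big(Q(G)-Q(G\setminus g)\big).$$

**Definition 1** (Error exponent). The *error exponent* $\theta(Q)\in[0,1]$ is the infimum of the $\theta\ge0$ for which $\mathrm{DS}_Q(G)=O((1+Q(G))^\theta)$. We call $Q$ *fragile* if there are $c>0$ and graphs $G_n$ with $Q(G_n)\to\infty$ and $\mathrm{DS}_Q(G_n)\ge c\,Q(G_n)$.

A fragile query has exponent one. The next theorem justifies both names.

**Theorem 1.** *For $0\le\theta<1$, the following are equivalent.*

1. *There is $C>0$ with $\mathrm{DS}_Q(G)\le C(1+Q(G))^\theta$ for all $G$.*
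2. *Some $(\epsilon,0)$-differentially private algorithm has expected absolute error $O((1+Q(G))^\theta)$.*
3. *Some $(\epsilon,\delta)$-differentially private algorithm has expected absolute error $O((1+Q(G))^\theta)$.*

*If $Q$ is fragile, there is $\eta>0$ such that no $(\epsilon,\delta)$-differentially private algorithm has expected absolute error at most $\eta\,Q(G)+O(1)$.*

*Proof.* Assume 1 and let $F=(1+Q)^{1-\theta}$. For $1\le a\le b$ we have $b^{1-\theta}-a^{1-\theta}\le(b-a)/b^\theta$. Hence $0\le F(G)-F(G\setminus g)\le C$, and $F$ changes by at most $C$ between neighbors. Put $s=1/(1-\theta)$, draw $Z\sim\mathrm{Lap}(C/\epsilon)$, and return
$$\mathcal A(G)=\max\{F(G)+Z,\,0\}^{s}-1 .$$
This is $(\epsilon,0)$-differentially private. By the mean value theorem and $F\ge1$, its error is at most
$$s|Z|(F+|Z|)^{s-1}\le s|Z|(1+|Z|)^{s-1}(1+Q(G))^\theta .$$
Taking expectations gives 2, which implies 3.

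For the remaining claims, let $g$ attain $\mathrm{DS}_Q(G)$. Obtain a neighbor $G'$ by replacing $g$ with one triple on fresh terms. Since the pattern is connected, $Q(G')\le Q(G\setminus g)+1$. Thus $\Delta=Q(G)-Q(G')\ge\mathrm{DS}_Q(G)-1$.

Suppose $\Delta>0$. For a private algorithm, let $q$ be the larger of its probabilities, on $G$ and on $G'$, of erring by at least $\Delta/2$. Applying privacy to the open interval of radius $\Delta/2$ around $Q(G)$ gives $1-q\le e^\epsilon q+\delta$. So, on a graph whose count is at most $Q(G)$, the expected error is at least
$$\frac{1-\delta}{2(1+e^\epsilon)}\big(\mathrm{DS}_Q(G)-1\big).$$
This bound is trivial if $\Delta\le0$. It shows that 3 implies 1, and it gives the claim about fragile queries. ∎

The algorithm evaluates the query once and needs no other statistics of the graph.

For $Q=\mathrm{COUNT}(B)$, let $N_G(x,t)$ be the number of solutions sending $x$ to $t$. Every solution lost with an individual sends some center of $B$ to the center of that individual. Conversely, if $x$ is a center, all solutions sending $x$ to $t$ use a common individual. With $x$ ranging over centers, we get
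$$\max_{x,t}N_G(x,t)\le\mathrm{DS}_Q(G)\le\sum_x\max_tN_G(x,t).\tag{1}$$

### 3.2. DISTINCT queries

The *core* of $(B,x)$ is a smallest image of $B$ under an endomorphism fixing $x$. Replacing $B$ by its core does not change the values taken by $x$ [14].

**Theorem 2.** *Let $B$ be admissible and $Q=\mathrm{COUNT}^{\mathrm{DISTINCT}\,x}(B)$. If, in the core, every center has a directed path to $x$ (possibly of length zero), then $\mathrm{DS}_Q$ is bounded. Otherwise $Q$ is fragile.*

*Proof.* We may assume that $B$ is its own core. Let it have $m$ variables.

In the first case, an answer lost with an individual is reachable from that individual's center by a directed path of length less than $m$. Out-degrees are at most $\sum_p\kappa(p)$, so there are boundedly many such answers.

In the second case, let $X$ be the set of variables with a directed path to $x$, and let $z\notin X$ be a center. Form $G_n$ from $n$ copies of $B$ by identifying the copies of each variable outside $X$. No arc enters $X$ from outside, so out-degrees are unchanged and $G_n$ is valid. All $n$ copies of $x$ are answers, and $Q(G_n)\le mn$.

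Delete an individual centered at $z$. If a copy of $x$ were still an answer, projecting its solution to $B$ would give an endomorphism that fixes $x$ and misses a triple. This contradicts minimality. Hence $\mathrm{DS}_Q(G_n)\ge n$. ∎

**Example 3.1.** Query $Q_9$ of [1] counts the organizations having a profession that has a field. The profession is a center with no directed path to the organization, so the query is fragile.

## 4. Tree-Shaped Queries

Without DISTINCT, intermediate exponents appear.

**Example 4.1.** Suppose that each person owns at most one worksAt triple, and let $d_c$ be the number of employees of company $c$. The number of ordered pairs with a common employer is $Q=\sum_cd_c^2$. One person takes part in at most $2\max_cd_c\le2\sqrt Q$ pairs, and a single large company shows that $\theta(Q)=1/2$. The bound holds because a person's coworkers are also coworkers of each other.

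Endomorphisms capture this effect in general, since they turn solutions through one individual into further solutions. Suppose that the underlying undirected multigraph of $B$ is a tree. A *weighting* assigns a real number $a_v\ge0$ to each variable, with $a_u\ge a_v$ for every arc $u\to v$. Writing $\mathrm{in}(v)$ for the in-degree in $B$, we define, for an endomorphism $\varphi$,
$$E(a,\varphi)=\sum_v(1-\mathrm{in}(v))\,a_{\varphi(v)}=\sum_{u\to v}a_{\varphi(u)}-\sum_v(\deg v-1)\,a_{\varphi(v)} .$$
For each center $x$, consider the linear program over weightings
$$\theta_x=\max\{E(a,\mathrm{id}) : a_x=0,\ E(a,\varphi)\le1\text{ for all endomorphisms }\varphi\}.\tag{2}$$
The zero weighting is feasible and the objective is at most one. So $\theta_x\in[0,1]$, and the optimum is attained at a rational point.

**Theorem 3.** *Let $B$ be an admissible tree with $m$ variables, let $Q=\mathrm{COUNT}(B)$, and let $\kappa=\max_p\kappa(p)$. Then $\theta(Q)=\max_x\theta_x$. This rational number is computable in polynomial time, and*
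$$\mathrm{DS}_Q(G)\le m\,\kappa^{5m^2}(1+Q(G))^{\theta(Q)}\quad\text{for all }G.$$
*If $\theta(Q)=1$, then $Q$ is fragile.*

The proof adapts the entropy method of Kopparty and Rossman [9]. A weight $a_v$ stands for the logarithm of the number of values taken by $v$.

*Proof.* **Upper bound.** Fix a center $x$ and a term $t$ with $N=N_G(x,t)>0$, and let $\mu$ be uniform among these $N$ solutions. Put $h_v=H(\mu(v))$, $h_{u,v}=H(\mu(u),\mu(v))$ and $K=\log\kappa$. Then $h_x=0$, and validity gives $h_u,h_v\le h_{u,v}\le h_u+K$ for every arc $u\to v$. The chain rule along the tree yields
$$\log N\le\sum_{u\to v}h_{u,v}-\sum_v(\deg v-1)h_v\le E(h,\mathrm{id})+mK .$$

Given an endomorphism $\varphi$, root $B$ and sample a new assignment as follows. The root $r$ receives a value distributed as $\mu(\varphi(r))$. A child $v$ of $y$ receives a value from the conditional law of $\mu(\varphi(v))$, given that $\mu(\varphi(y))$ equals the value of $y$. The two ends of each arc $u\to v$ then have the law of $(\mu(\varphi(u)),\mu(\varphi(v)))$, so the assignment is always a solution. Its entropy gives
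$$\log Q(G)\ge\sum_{u\to v}h_{\varphi(u),\varphi(v)}-\sum_v(\deg v-1)h_{\varphi(v)}\ge E(h,\varphi).$$

To turn $h$ into a weighting, let $a_v=\max\{0,\max_wh_w-mK\}$, where $w$ ranges over the variables reachable from $v$, including $v$. This is a weighting with $h_v-mK\le a_v\le h_v$, so $a_x=0$. Since $\sum_v|1-\mathrm{in}(v)|\le2m$, passing from $h$ to $a$ changes each $E(\cdot,\varphi)$ by at most $2m^2K$. By homogeneity of (2),
$$E(a,\mathrm{id})\le\theta_x\big(\log Q(G)+2m^2K\big).$$
Therefore $\log N\le\theta_x\log Q(G)+5m^2K$, and (1) gives the stated bound with exponent $\max_x\theta_x$.

**Lower bound.** Suppose $\theta_x>0$. Take a rational optimal weighting $a$ and an integer $q\ge1$ such that $b=qa$ is integral. The terms of $G_n$ are the pairs $(v,\sigma)$ with $\sigma\in\{1,\dots,n\}^{b_v}$. For each triple $(u,p,v)$ of $B$, join $(u,\sigma)$ by $p$ to $(v,\sigma')$, where $\sigma'$ is the prefix of $\sigma$ of length $b_v$. The graph is valid because $B$ is admissible.

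Every solution over $G_n$ projects to an endomorphism $\varphi$. We count those above a given $\varphi$ by traversing the tree. The root $r$ has $n^{b_{\varphi(r)}}$ choices. Following an arc $u\to v$ forwards leaves one choice, and following it backwards leaves $n^{b_{\varphi(u)}-b_{\varphi(v)}}$. The product is $n^{E(b,\varphi)}\le n^q$, so $Q(G_n)=O(n^q)$.

Since $b_x=0$, all $n^{q\theta_x}$ solutions above the identity send $x$ to the same term. By (1), $\mathrm{DS}_Q(G_n)=\Omega(Q(G_n)^{\theta_x})$, while $Q(G_n)\to\infty$. This proves $\theta(Q)\ge\theta_x$, and fragility when $\theta_x=1$.

**Computation.** Given $a$, an endomorphism maximizing $E(a,\varphi)$ is found by dynamic programming over the tree. The state is a variable together with its image. This is a polynomial-time separation oracle for (2), so the ellipsoid method solves (2) in polynomial time [15]. ∎

In particular, as long as $B$ remains admissible, the values of the multiplicity bounds do not affect the exponent.

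**Example 4.2.** A tree with at least two centers and no repeated predicate is fragile. Its only endomorphism is the identity. Give weight one to a variable of in-degree zero and weight zero to the rest, and let $x$ be another center. Then (2) has value one.

## 5. Arbitrary Patterns

We now show that the algorithm of Theorem 3 cannot be extended to all patterns.

**Theorem 4.** *No algorithm decides, given a dp-schema, multiplicity bounds and an admissible pattern $B$, whether $\theta(\mathrm{COUNT}(B))<1$. This holds even if the schema is a single star and all bounds equal one.*

The difficulty is that a hard comparison between two counts must be placed inside a single query. A large share of answers through *any* of its centers would raise the exponent to one, whatever the outcome of the comparison. We therefore build both counts from patterns in which this cannot happen.

### 5.1. Table patterns

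Take a single star with predicate set $J$ and all bounds equal to one. The individuals having all predicates form a *table* $R$ with columns $J$. Distinct rows may have the same values.

A *table pattern* $T$ consists of row variables, together with requirements that certain pairs of them agree on certain columns. We write $T(R)$ for its number of solutions. Assigning one row to all variables shows that $T(R)\ge|R|$. The *product* of table patterns is their disjoint union, whose count is the product of the counts.

To express $T$ in SPARQL, give each row variable one outgoing triple per column, and identify objects as the requirements prescribe. When the result is connected, it is an admissible pattern with count $T(R)$.

**Definition 2** (Spread pattern). A table pattern is *spread* if there is $\gamma>0$ such that, on every nonempty table $R$, each variable takes any given row in at most a fraction $|R|^{-\gamma}$ of the solutions.

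Products of spread patterns are spread. We use two basic families.

- The *moment* $M_{U,c}$, for $U\subseteq J$ and $c\ge0$, has $c+1$ variables that all agree on $U$. In particular, $M_{U,0}(R)=|R|$.
- The *cube* on $U_1,\dots,U_m\subseteq J$ has one variable for each corner of $\{0,1\}^m$. Corners that differ only in coordinate $j$ agree on $U_j$.

**Lemma 1.** *Moments and cubes are spread.*

*Proof.* If $d$ rows agree with a row $t$ on $U$, then $d^c\le M_{U,c}(R)^{c/(c+1)}$ solutions send a given variable to $t$.

For a cube $T$, let $N_j$ count the solutions that send to $t$ every corner whose last $m-j$ coordinates are zero. Split the cube into two halves along coordinate $j+1$. Let $z$ list the values on $U_{j+1}$ at all corners of one half. Let $\Phi(z)$ count the solutions of the half with these values, and let $\Phi_t(z)$ count those that also send the $2^j$ prescribed corners to $t$. Then
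$$N_j=\sum_z\Phi_t(z)\Phi(z),\qquad N_{j+1}=\sum_z\Phi_t(z)^2,\qquad T(R)=\sum_z\Phi(z)^2 .$$
Cauchy–Schwarz gives $N_j^2\le N_{j+1}T(R)$. Since $N_m=1$, we obtain $N_0\le T(R)^{1-2^{-m}}$, and all corners are symmetric.

In both cases the claim follows because the total count is at least $|R|$. ∎

### 5.2. Comparing two counts within one query

**Lemma 2.** *From spread patterns $T_1,T_2$ one can compute a connected table pattern $Q$, with two additional columns, such that:*

1. *if some $\gamma>0$ satisfies $T_1(R)\le|R|^{-\gamma}T_2(R)$ for all nonempty $R$, then $\theta(Q)<1$;*
2. *if for every $\eta>0$ there are arbitrarily large $R$ with $T_1(R)\ge|R|^{-\eta}T_2(R)$, then $\theta(Q)=1$.*

*Proof.* Let $D$ bound the number of row variables in each of $T_1,T_2$. The values $i,j$ of the two new columns divide a table into *cells* $R_{ij}$. Put
$$\omega_{ij}=|R_{ij}|^D,\qquad A_{ij}=T_1(R_{ij})\,\omega_{ij}^6,\qquad A'_{ij}=T_2(R_{ij})\,\omega_{ij}^4 .$$
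Each of these is the count of a spread pattern on the cell. The pattern $Q$ consists of four such blocks, whose variables are each confined to one cell per block. Consecutive blocks are joined on the new columns so that
$$Q=\sum_{i,i',j,j',j''}A_{ij'}\,\omega_{ij}\,\omega_{i'j}\,A'_{i'j''}=\sum_j\alpha_j\alpha'_j ,$$
where
$$f_i=\sum_jA_{ij},\quad f'_i=\sum_jA'_{ij},\quad\alpha_j=\sum_i\omega_{ij}f_i,\quad\alpha'_j=\sum_i\omega_{ij}f'_i .$$

**Part 1.** We may assume $\gamma\le1$. Put $\gamma_0=\gamma/D$. On a nonempty cell we have $1\le T_1,T_2\le\omega$, and so
$$\omega^4\le A'\le\omega^5\le\omega^6\le A\le\omega^7,\qquad A\le\omega^{2-\gamma_0}A' .$$
Let $s_i=\sum_j\omega_{ij}^2$. The terms of $Q$ with $i'=i$ give $Q\ge s_if_if'_i$. We derive four estimates.

- Since $f_i\le s_i^{1-\gamma_0/2}f'_i$ and $f_i\le s_i^{7/2}$, we have $Q\ge f_i^{\,2+\gamma_0/7}$.
- Since $\alpha'_j\le\alpha_j$, we have $\alpha'_j\le Q^{1/2}$.
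- By Cauchy–Schwarz, $f'_i\le\sum_j\omega_{ij}^5\le(\sum_j\omega_{ij}^4)^{5/4}\le(f_is_i)^{5/8}$. Hence $f'_i\le Q^{5/13}$.
- Every cell satisfies $Q\ge A\omega^2A'\ge\omega^{12}$, so $A\le Q^{1/6}A'$. Hence $\alpha_j\le Q^{1/6}\alpha'_j$ and $\alpha_j\le Q^{7/12}$.

As $\frac5{13}+\frac7{12}<1$, there is $\gamma_1>0$, independent of the table, such that both $f_i\alpha'_j$ and $f'_i\alpha_j$ are at most $Q^{1-\gamma_1}$ for all $i,j$.

The second block lies in cell $(i,j)$ in exactly $\omega_{ij}f_i\alpha'_j$ solutions. The first block lies in cell $(i,j')$ in
$$A_{ij'}\sum_j\omega_{ij}\alpha'_j\le A_{ij'}f_i\max_j\alpha'_j$$
solutions. The same bounds hold for the other two blocks, with primed and unprimed quantities exchanged. So a given block lies in a given cell of $w$ rows in at most a fraction $w^{7D}Q^{-\gamma_1}$ of the solutions.

Take a uniform solution of $Q$ and condition on the cells of the four blocks. Each block is then a uniform solution of a spread pattern on its cell. Let $\gamma_2$ be a constant for which all four satisfy Definition 2. A given variable takes a given row, whose cell has $w$ rows, with probability at most
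$$\min\{w^{-\gamma_2},\,w^{7D}Q^{-\gamma_1}\}\le Q^{-\gamma_1\gamma_2/(7D+\gamma_2)} .$$
By (1), $\theta(Q)<1$.

**Part 2.** Place $R$ in cell $(0,0)$ and put $N=A_{00}\ge|R|$. Place one row in each of the cells $(1,1),\dots,(N,1)$. The count on this table is
$$A_{00}\,\omega_{00}^2A'_{00}+N^2\le2N^2|R|^\eta .$$
Now add one row in cell $(0,1)$, and let $L$ be the number of new solutions. Put the first block in $(0,0)$, the second in $(0,1)$, and the last two in a cell $(i,1)$ with $i\ge1$. This shows that $L\ge N^2$.

The new table has down sensitivity at least $L$ and count at most $3L^{1+\eta}$. Since $R$ can be arbitrarily large, $\theta(Q)\ge1/(1+\eta)$ for every $\eta>0$. ∎

### 5.3. From matroids to spread patterns

Let $\mathcal M$ be a matroid on $J$ with rank function $r$. It is *almost entropic* if $r$ is a limit of functions $U\mapsto H(X_U)$, for tuples $(X_i)_{i\in J}$ of finitely valued random variables. These limits form a closed convex cone [16].

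The matroid is *almost multilinear* if for every $\eta>0$ there are an integer $c\ge1$ and subspaces $W_i$ of a finite-dimensional vector space such that
$$|c^{-1}\dim W_U-r(U)|\le\eta\quad\text{for all }U\subseteq J,\qquad\text{where }W_U=\sum_{i\in U}W_i .$$

We use the following result of Yashfe [10, Section 7], which builds on Kühne and Yashfe [11, Section 9].

**Fact.** *There are a finitely presented group with undecidable word problem and an algorithm that maps each word $w$ to a finite family of matroids with the following properties. If $w\ne1$, some member is almost multilinear. If $w=1$, no member is almost entropic.*

For a random row $Z$ of a table with columns $J$, write $h_U=H(Z_U)$ and $e_U=H(Z\mid Z_U)$. Thus $e_\emptyset=H(Z)$ and $h_U=e_\emptyset-e_U$. The function $e$ is nonnegative, nonincreasing and supermodular. Let $e^*_U=r(J)-r(U)$. Recall that a *hyperplane* is a maximal non-spanning set, so the union of two distinct hyperplanes is spanning.

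**Lemma 3.** *For a connected matroid $\mathcal M$ of rank at least two, one can compute an integer linear form $\Lambda(e)=\sum_Ud_Ue_U$ such that:*

1. *$d_U\ge0$ unless $U$ is a hyperplane;*
2. *$\Lambda(e^*)=0$;*
3. *if $\mathcal M$ is not almost entropic, there is $\gamma\in(0,1]$ with $\Lambda(e)\ge\gamma e_\emptyset$ for every random row.*

*Proof.* We add up forms that are nonnegative on random rows and vanish at $e^*$. First take $e_J$. For every $U$ and every basis $I$ of $U$, also take $h_U-h_I$ and $\sum_{i\in I}h_{\{i\}}-h_I$.

Next, for each $U$ that is not a hyperplane, extend a basis of $U$ by elements $b_1,\dots,b_k$ to a basis $I$ of $\mathcal M$. Let $K_j\supseteq U$ be the hyperplane spanned by $I\setminus\{b_j\}$, and put
$$\tau_U=e_U-\sum_{j=1}^ke_{K_j}+\sum_{j=2}^ke_{(K_1\cap\dots\cap K_{j-1})\cup K_j}.$$
Supermodularity and monotonicity give $\tau_U\ge0$. The sets in the last sum contain $I$, so $\tau_U(e^*)=k-k=0$. In $\tau_U$, the coefficient of $e_U$ is positive, and only hyperplanes have negative coefficients. Adding a sufficiently large positive multiple of $\sum_U\tau_U$ to the sum of the first forms therefore gives 1 and 2.

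Suppose that no $\gamma$ as in 3 exists. Then there is a sequence of random rows with $e_\emptyset>0$ and $\Lambda(e)/e_\emptyset\to0$. The vectors $e/e_\emptyset$ are bounded, so a subsequence converges, and all the forms above vanish at its limit.

At this limit, $h_J=1$ and $h_U=\sum_{i\in I}h_{\{i\}}$ for every basis $I$ of $U$. Deleting any one element of a circuit leaves a basis of that circuit, so $h_{\{i\}}$ is constant on circuits. By connectivity it is constant on $J$, and hence $h=r/r(J)$. Thus $r$ is a limit of positive multiples of entropy functions, and $\mathcal M$ is almost entropic. ∎

The sign condition allows us to realize $\Lambda$ with a cube on one side and moments on the other.

**Lemma 4.** *For a connected matroid $\mathcal M$ of rank at least two, one can compute spread patterns $T_1,T_2$ with the following properties. They satisfy hypothesis 1 of Lemma 2 if $\mathcal M$ is not almost entropic, and hypothesis 2 if $\mathcal M$ is almost multilinear.*

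*Proof.* Let $T$ be the cube on all the hyperplanes $U_1,\dots,U_m$ of $\mathcal M$. For an integer $k\ge1$ and nonempty $U$, put
$$c_U=\begin{cases}d_U+k&\text{if $U$ is a hyperplane,}\\ d_U+k2^m&\text{if $U$ is spanning,}\\ d_U&\text{otherwise,}\end{cases}\qquad b=d_\emptyset+k-(2^{|J|}-1).$$
Choose $k$ so that all $c_U\ge0$ and $b\ge1$. By Lemma 1, the products
$$T_1(R)=T(R)^k,\qquad T_2(R)=|R|^b\prod_{U\ne\emptyset}M_{U,c_U}(R)$$
are spread. Write $\Sigma(e)$ for the sum of $e_U$ over spanning sets $U$.

**Suppose that $\mathcal M$ is not almost entropic.** Take a uniform solution of $T$ on a nonempty table $R$. By symmetry, all corners have the same law. Let $Z$ be a row with this law.

Reveal the corners in order of their number of ones. The origin contributes entropy $e_\emptyset$, and its neighbor in direction $j$ contributes at most $e_{U_j}$. Every other corner has two neighbors already revealed, so its values on a spanning set are known. Therefore
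$$\log T(R)\le e_\emptyset+\sum_je_{U_j}+2^m\Sigma(e).$$
Taking $c+1$ copies of $Z$ that are conditionally independent given $Z_U$ shows that $\log M_{U,c}(R)\ge e_\emptyset+c\,e_U$. Combining these bounds with Lemma 3 and $\log|R|\ge e_\emptyset$,
$$\log\frac{T_2(R)}{T_1(R)}\ge b(\log|R|-e_\emptyset)+\Lambda(e)\ge\gamma\log|R| .$$

**Suppose that $\mathcal M$ is almost multilinear.** Take $c$ and $(W_i)$ for a given $\eta<1$. We may assume that the field is finite. Indeed, write bases of the $W_i$ as columns of a matrix, and consider the ring generated by its entries and the inverses of its nonzero minors. A quotient of this ring by a maximal ideal is a finite field $\mathbb F_q$, and passing to it preserves all ranks. Field extensions make $q$ arbitrarily large.

Let the rows of $R$ be the linear functionals on $W_J$, with the restriction to $W_i$ in column $i$. For a uniform row, $\log|R|=e_\emptyset$, and $e_U/(c\log q)$ is within $2\eta$ of $e^*_U$. The rows with given values on $U$ form a coset, so $\log M_{U,c_U}(R)=e_\emptyset+c_Ue_U$.

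Choose a row $t$ and rows $s_j$ vanishing on $W_{U_j}$. Assigning $t+\sum_j\xi_js_j$ to each corner $\xi$ solves the cube, and different choices give different solutions. Thus $\log T(R)\ge e_\emptyset+\sum_je_{U_j}$, and
$$\log\frac{T_2(R)}{T_1(R)}\le\Lambda(e)+k2^m\Sigma(e).$$
The right side is a fixed linear form that vanishes at $e^*$. It is therefore $O(\eta\,c\log q)=O(\eta\log|R|)$, which gives hypothesis 2. ∎

*Proof of Theorem 4.* Given a word $w$, compute the family in the Fact. For each member, apply Lemmas 4 and 2 to each connected component of rank at least two.

If $w\neq1$, some member is almost multilinear. So are its components, and all the queries built from that member have exponent one.

If $w=1$, no member is almost entropic. Matroids of rank at most one are almost entropic, and so are direct sums of almost entropic matroids. Hence every member has a component of rank at least two that is not almost entropic, and its query has exponent below one.

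An algorithm for testing $\theta(Q)<1$ would therefore solve the word problem. ∎

## 6. Evaluation on Chain Queries

We finally apply Theorem 3 to an explicit family. People own the predicates $p_0=$ livesIn and $p_1=$ worksAt, with any multiplicity bounds. The pattern $B_m$ consists of the triples
$$(x_j,\ p_{(j-1)\bmod2},\ y_{j-1}),\qquad(x_j,\ p_{j\bmod2},\ y_j),\qquad1\le j\le m .$$
So $x_1$ works with $x_2$, who lives in the same city as $x_3$, and so on. As usual in SPARQL, different variables may take the same value.

**Theorem 5.** *The exponent of $\mathrm{COUNT}(B_m)$ is given by the table below. For every other $m$, the query is fragile.*

| $m$ | 1 | 2 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| exponent | $0$ | $1/2$ | $5/6$ | $11/12$ | $23/24$ | $69/70$ |

*Proof.* For $m=1$ the down sensitivity is bounded. For $m=2k$ we show that the exponent is $\min\{1,\max_{0\le i<k}\rho_i\}$, where
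$$\rho_i=\frac{i}{k+i}+\frac{2k-1-i}{2k}.$$
Evaluating for $k\le5$ gives the table. For $k\ge6$ we have $\rho_2=1+\frac2{k+2}-\frac3{2k}\ge1$, so Theorem 3 gives fragility.

**Upper bound for $m=2k$.** Take a feasible weighting in (2). Put $u_j=a_{y_j}/2$, and give the edge $\{j-1,j\}$ of the path on $0,\dots,m$ the weight
$$w_j=a_{x_j}-u_{j-1}-u_j\ge|u_j-u_{j-1}| .$$
A walk $j_0,\dots,j_m$ on this path with $j_0$ even defines an endomorphism. Its value $E$ is $u_{j_0}+u_{j_m}$ plus the total weight of its steps. Following a walk by its reverse, we find that every $k$-step walk from an even vertex $s$ satisfies
$$u_s+(\text{total weight of its steps})\le\tfrac12 .\tag{3}$$
In particular, going back and forth on one edge gives $w_j\le\frac1{2k}$.

By symmetry, the center of weight zero is $x_{i+1}$ for some $i<k$. Then $u_i=u_{i+1}=w_{i+1}=0$. With $\sigma=w_1+\dots+w_i$, the objective is
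$$(u_0+\sigma)+(u_m+w_{i+2}+\dots+w_m).$$
Apply (3) to the walk from $m$ down to $k$, and bound each remaining edge by $\frac1{2k}$. This bounds the second bracket by $\frac{2k-1-i}{2k}$.

The first bracket is zero if $i=0$. Otherwise, let $j$ be the first index in $1,\dots,i$ with $w_1+\dots+w_j\ge j\sigma/i$. Then $w_j\ge\sigma/i$. Walk from $0$ to $j$ and spend the remaining steps on the last edge. By (3), $u_0+k\sigma/i\le\frac12$. Moreover $u_0\le\sigma$, because $u_i=0$. Hence
$$\frac{k+i}{2i}(u_0+\sigma)\le u_0+\frac{k\sigma}i\le\frac12 ,$$
and the objective is at most $\rho_i$.

**Lower bound for $m=2k$.** Give each person one city and one employer. People are then the edges of a bipartite multigraph, and the query counts walks of length $m$ that start at a city.

Fix $i<k$ and put $N=n^{2k(k+i)}$. Take a complete rooted tree of depth $i$ and branching $d=n^{2k}$, whose leaves are cities. A walk in it from depth $l$ to depth $l'$ makes $k+(l'-l)/2$ downward steps, so there are $O(d^{\,k+(l+l')/2})=O(N)$ such walks. Separately, take a bundle of $n^{k+i}$ parallel edges, which carries $N$ walks.

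Add one person joining the root to the end of the bundle of the opposite type. Consider the walks that climb from a leaf, cross this edge and remain in the bundle. There are $d^{\,i}n^{(k+i)(2k-1-i)}=N^{\rho_i}$ of them. So the new person accounts for $L\ge N^{\rho_i}$ solutions out of $Q=L+O(N)$. It follows that $L=\Omega(Q^{\min\{1,\rho_i\}})$.

**Odd $m=2k+1\ge3$.** Take a company joined to $n$ cities and, disjoint from these, a city joined to $n$ companies. Together they carry $O(n^{k+1})$ walks. One person joining the two hubs adds at least $n\cdot n^k$ walks, namely those that enter the company, cross the new edge and remain in the second part. The query is therefore fragile. ∎

## 7. Related Work

### 7.1. Private counting with joins

The privacy model is that of Buil-Aranda et al. [1], who adapted elastic sensitivity [3] to SPARQL. Residual sensitivity [4], truncation [5] and the shifted inverse mechanism [6] give strong guarantees relative to parameters of the instance. Down sensitivity appears in this line of work and, under another name, in [7]. Our results address a different point: which queries have such a parameter controlled by the answer alone, and at what rate. We are not aware of an earlier classification of this kind.

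The closest work on the static analysis of queries is by Arapinis, Figueira and Gaboardi [8]. They show that global sensitivity is uncomputable for relational algebra but computable for conjunctive queries, and they bound it under cardinality constraints. The bounded case of Theorem 2 is in the spirit of their bounds. Global sensitivity does not distinguish the chains with $m\ge2$, since it is infinite for all of them. Theorem 4 shows that the finer question is undecidable already for conjunctive queries.

Adding noise after a concave transformation, as in Theorem 1, is a known device. Logarithms are used in [12] and roots in [13]. The lower bound in that theorem is the standard two-point argument.

### 7.2. Homomorphism counts and entropy

The sampling argument and the extremal graphs in Theorem 3 follow the approach of Kopparty and Rossman [9], which Abo Khamis et al. [19] developed for query containment. We add a fixed center and multiplicity bounds. Inequalities between path counts are studied in [22]. The cube estimate in Lemma 1 is the usual iterated Cauchy–Schwarz argument for graph norms [18]. The circuit argument in Lemma 3 goes back to Nguyen's theorem that connected matroids span extreme rays of the polymatroid cone [17].

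Our source of undecidability is [10, 11]. Chen [20] and Konstantinidis, Li and Mogavero [21] recently proved that bag containment and unconditional information inequalities are undecidable. Chen also mentions a public attempt on strict validity, the kind of margin that occurs in Lemma 3, which we do not use. Containment compares two freely chosen queries, whereas our problem compares one query with itself after a deletion. Lemmas 2 and 4 supply the control over all centers that this requires.

## 8. Conclusions

We have studied when the size of an answer suffices to bound the error of its private release. For connected admissible patterns without filters or constant subjects and objects, the question has a complete answer for DISTINCT queries and for tree-shaped COUNT queries. Whenever the exponent of such a query is below one, it is attained with one query evaluation and one Laplace sample. For COUNT queries of arbitrary shape, the existence of an exponent below one is undecidable.

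These guarantees are asymptotic, and an exponent such as $69/70$ helps only for extremely large counts. Constants, filters and grouping remain to be treated. We also leave open whether every query of exponent one is fragile. Theorems 2 and 3 establish this for their classes, while Theorem 4 concerns polynomial rates only.
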